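\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Per}{Per}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Diffusion models without a limit law]{Exact-Score Diffusion Models Without a Limit Law:\\ The Sharp Range of Noise Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A diffusion model driven by the exact score of a compactly supported data measure is known to have a limit law for every constant level of injected noise. This law is carried by the data support, but its weights depend on the initialization. We ask whether the weights can be repaired by letting the noise level $\epsilon(t)$ grow as $t\to0^+$, and find that the limit itself may be lost.

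In dimension $d\ge2$, the smooth positive schedules for which this can happen are exactly those with $\int_0^T\epsilon\,dt=\infty$ and $\int_0^T\epsilon\,e^{-c/t}dt<\infty$ for all $c>0$. They include $\epsilon(t)=t^{-p}$ for every $p\ge1$. For each such schedule we obtain a bounded, almost everywhere positive density on a cube for which the law generated from Gaussian noise has no weak limit. Its accumulation points are all the laws that the entropy inequalities allow. In a second example, nearly all the generated mass travels between two modes infinitely often. The densities belong to $W^{\alpha,1}$ for all $\alpha<1$, whereas every schedule gives convergence for continuous or $BV$ densities, and in dimension one. We also identify, in terms of the widest gap in the support, the critical exponential growth rate of the noise for recovering the data from every initial density.
\end{abstract}
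\maketitle

\section{Introduction}

A score-based diffusion model generates samples by running a noising process backward \cite{Song}. Once the score is known, the amount of randomness used during generation is a free parameter. The sampler is the sum of a deterministic flow and a Langevin diffusion, whose speed may be any function of time. The Langevin part leaves the correct marginals unchanged and pulls an incorrect law toward them, so it is used as a corrector \cite{Song,Karras}.

Liu and Zuazua \cite{LZ} studied the end of this process for the exact score of compactly supported data. For every constant noise level, they proved that the generated law converges to a measure carried by the data support. They also showed that the weights of this measure can be wrong, because generation starts from a Gaussian rather than from the noised data. It is natural to expect that more Langevin correction will preserve the first conclusion and improve the second.

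This paper determines how far that expectation is justified. A finite amount of correction does not remove the bias. An infinite amount, unless it is exponentially large, can destroy the convergence theorem: the samples approach the support, while the probabilities of its different parts oscillate forever. No score error or discretization error is involved.

\subsection{Formulation of the model}

Fix $T>0$ and a probability measure $u_0$ on $\R^d$ with compact support $S$. Its heat flow and score are
\[
u(t)=G_t*u_0,\qquad G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)},\qquad s=\nabla\log u .
\]
A \emph{schedule} is a smooth function $\epsilon:(0,T]\to(0,\infty)$. Generation solves
\[
dX_t=-(1+\epsilon(t))\,s(X_t,t)\,dt+\sqrt{2\epsilon(t)}\,dW_t
\]
from $t=T$ down to $t=0$, starting from a probability density $v_T$. The standard choice is $v_T=G_T$. The density of $X_t$ satisfies the backward Fokker--Planck equation
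\begin{equation}\label{eq:FP}
\mathcal Rv:=\partial_tv+\epsilon(t)\Delta v-(1+\epsilon(t))\dv(sv)=0,\qquad v(T)=v_T .
\end{equation}
The heat flow $u$ is one solution of $\mathcal Rv=0$. We classify schedules by
\[
\Theta(c)=\int_0^T\epsilon(t)\,e^{-c/t}\,dt,\qquad c\ge0 .
\]
The number $\Theta(0)$ is the total Langevin time. A schedule is \emph{integrable} if $\Theta(0)<\infty$, \emph{exponential} if $\Theta(c)=\infty$ for some $c>0$, and \emph{intermediate} otherwise. For example, $\epsilon(t)=1/t$ is intermediate. It spends the same Langevin time on each level of a geometric sequence of noise levels.

\subsection{Main results}

\begin{itemize}
\setlength{\itemsep}{0.6em}
\item \textbf{Loss of the limit law (Theorems~\ref{thm:main} and~\ref{thm:modes}).}
Let $d\ge2$ and fix an intermediate schedule. Arbitrarily close in $L^1$ to any density on a cube, there is a bounded, almost everywhere positive density for which $v(t)$, started from $G_T$, has no weak limit. For these data and every $v_T$, we identify all the accumulation points of $v(t)$. In a related example with two modes, each mode holds nearly all the generated mass at arbitrarily small times.

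\item \textbf{Sharpness of the examples (Theorem~\ref{thm:conv}).}
The law $v(t)$ converges for all compactly supported data if the schedule is integrable or exponential. It converges for every schedule if $d=1$, if the data are purely atomic, or if their density is continuous or $BV$. Consequently, for $d\ge2$,
\[
v(t)\text{ converges for all compactly supported }u_0
\quad\Longleftrightarrow\quad
\epsilon\text{ is not intermediate},
\]
whether the left side is required for all $v_T$ or only for $v_T=G_T$.

\item \textbf{The noise needed to recover the weights (Theorem~\ref{thm:weights}).}
Let $\gap(S)$ be the width of the widest gap that splits $S$. The data are recovered from every $v_T$ if $\Theta(c)=\infty$ for some $c>\gap(S)^2/16$. Recovery fails for almost every translate of $G_T$ if $\Theta(c)<\infty$ for some $0\le c<\gap(S)^2/16$. It fails in the same sense for every integrable schedule, unless $u_0$ is a Dirac mass.
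\end{itemize}

\subsection{Related work and our contribution}\mbox{}

\medskip
\noindent\textit{Endpoint convergence.}
Pidstrigach \cite{Pid} treats the endpoint of the exact reverse diffusion, that is, $\epsilon=1$. Liu and Zuazua \cite[Thm.~3.1]{LZ} prove $W_2$ convergence at rate $\sqrt t$ for every constant $\epsilon\ge0$, under entropy and moment assumptions on $v_T$. They compute the limiting weights for $\epsilon=1$ in \cite[Sect.~3.3]{LZ}. Their argument adapts directly to integrable schedules, and we claim no novelty for that case of Theorem~\ref{thm:conv}. Theorem~\ref{thm:main} shows that, among non-exponential schedules, it cannot be extended any further. We know of no earlier example in which an exact-score sampler fails to converge in law.

\medskip
\noindent\textit{Variable noise and forgetting.}
Time-dependent noise appears in \cite{Karras}, and forgetting of the initialization is studied in \cite{SRV,Strasman}. The closest result is that of Schaeffer, Rosa and Valle \cite[Thm.~2 and Cor.~1]{SRV}. They bound the relative entropy for general schedules by means of the logarithmic Sobolev inequality of \cite{CCN}. If $S\subset B_R(0)$, their bound gives recovery when $\Theta(2R^2)=\infty$. Theorem~\ref{thm:weights} gives no rate, but it replaces $2R^2$ by the exact threshold and supplies the lower bound. Integral tests governed by a barrier height are familiar from simulated annealing \cite{Hajek,HKS}. Here the barrier is that between two Gaussians, and $u$ is an exact solution, so that only the initialization error evolves.

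\medskip
\noindent\textit{Averaging dynamics.}
Hendrickx and Olshevsky \cite[Thms.~1.1 and~1.2]{HO} consider symmetric averaging in a continuum of agents. They show that the distribution of opinions converges, while individual opinions need not. Proposition~\ref{prop:entropy} uses their moment argument. Komisarski \cite{Kom} obtains divergent products of conditional expectations and relates them to a paradox of thermodynamics. Lemma~\ref{lem:exchange} is the classical exchange of two temperatures by successive contacts of small pieces; see \cite{MP}.

In those examples the interaction can be chosen freely at each time. In \eqref{eq:FP}, the schedule is prescribed and the drift comes from the heat flow of one fixed measure. Our main step, Lemma~\ref{lem:program}, shows that an arbitrarily small change of that measure makes the sampler perform any chosen averaging operation at a later time.

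\subsection{Organization}
Section~\ref{sec:prelim} recalls the positive-time theory and derives the entropy constraints on accumulation points. Section~\ref{sec:results} states the main theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists some open questions, and Appendix~\ref{app} proves a density lemma.

\section{The generative equation and its entropy constraints}\label{sec:prelim}

We identify densities with measures, and write $\|\cdot\|_1$ for both the $L^1$ norm and the total variation norm. The space $C_b^\infty$ consists of smooth functions that are bounded together with all their derivatives. Weak convergence means convergence against bounded continuous functions. On probability measures it is metrized by
\[
\beta(\nu,\nu')=\sup\Big\{\int\varphi\,d(\nu-\nu'):\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}\le\|\nu-\nu'\|_1 .
\]

\subsection{Positive times}

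Let $S\subset B_R(0)$. Denote by $m(x,t)$ and $\Sigma(x,t)$ the mean and covariance of the measure $G_t(x-y)\,du_0(y)/u(x,t)$. As in \cite[Lem.~5.1]{LZ}, differentiation gives
\begin{equation}\label{eq:score}
s=\frac{m-x}{2t},\qquad \nabla s=-\frac{I}{2t}+\frac{\Sigma}{4t^2},\qquad |m|\le R,\qquad 0\le\operatorname{tr}\Sigma\le R^2 .
\end{equation}
Higher derivatives of $s$ are multiples of higher cumulants, so they are bounded for $t$ bounded away from zero. The classical theory \cite{BKRS} therefore provides solution operators
\[
v(t)=\cS_{t,r}v(r),\qquad 0<t\le r\le T .
\]
They are positive, integral-preserving linear contractions of $L^1(\R^d)$, and probability solutions are weakly continuous in time. If $w$ is smooth and decays rapidly in space together with its derivatives, Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\|\cS_{t,r}w(r)-w(t)\|_1\le\int_t^r\|\mathcal Rw(q)\|_1\,dq .
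\end{equation}

The ratio $h=v/u$ solves $\partial_th+\epsilon\Delta h+(\epsilon-1)\langle s,\nabla h\rangle=0$. We call $v(r)$ \emph{regular} if $h(r)\in C_b^\infty$. Regular functions include $C_c^\infty$, so they are dense in $L^1$. For them,
\begin{equation}\label{eq:FK}
h(x,t)=\E\,h(Z_r,r),\qquad dZ_q=(\epsilon-1)s(Z_q,q)\,dq+\sqrt{2\epsilon}\,dW_q,\quad Z_t=x,
\end{equation}
where time now runs forward. Differentiating this flow shows that $h(t)\in C_b^\infty$, locally uniformly in $t\in(0,r]$. The Gaussian decay of $u$ then justifies the integrations by parts that give
\begin{align}
\frac d{dt}\int\Psi(h)u&=\epsilon\int\Psi''(h)|\nabla h|^2u,\label{eq:entropy}\\
\frac d{dt}\int\varphi v&=-\int h\,\langle\nabla\varphi,\nabla u\rangle+\epsilon\int\langle\nabla\varphi,\nabla h\rangle u\notag
\end{align}
for smooth $\Psi$ and $\varphi\in C_b^\infty$. Suppose also that $0\le h(r)\le\Lambda$, a bound which persists for $t\le r$. Put $\cE(t)=\int|\nabla h|^2u$. Taking $\Psi(z)=z^2$ and using $\|\nabla u(t)\|_1\le\sqrt{d/(2t)}$, we obtain
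\begin{gather}
\int_0^r\epsilon\,\cE\le\Lambda^2,\label{eq:diss}\\
\Big|\int\varphi\,\big(v(r)-v(t)\big)\Big|\le\|\nabla\varphi\|_\infty\bigg(\Lambda\sqrt{2dr}+\Big(\int_t^r\epsilon\Big)^{1/2}\Big(\int_t^r\epsilon\,\cE\Big)^{1/2}\bigg).\label{eq:speed}
\end{gather}

\subsection{Accumulation points}

Let $\omega(v_T)$ be the set of weak accumulation points of $v(t)$ as $t\to0^+$. Let $\lambda_t$ be the law of $h(t)$ under $u(t)$, so that $\int\Psi\,d\lambda_t$ is the $\Psi$-divergence of $v(t)$ from $u(t)$. For a law $\lambda$ on $[0,\infty)$ with mean one, let $\cC(u_0,\lambda)$ be the set of probability measures $gu_0$ such that
\[
\int\Psi(g)\,du_0\le\int\Psi\,d\lambda\qquad\text{for all convex Lipschitz }\Psi .
\]
This set always contains $u_0$. By Strassen's theorem \cite{Strassen}, two integrable laws on $\R$ are in convex order if and only if they have a martingale coupling. Hence $\nu\in\cC(u_0,\lambda)$ if and only if there are random variables $Y\sim u_0$ and $H\sim\lambda$ with
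\begin{equation}\label{eq:coupling}
\nu(A)=\E\big[H\one_A(Y)\big]\qquad\text{for all Borel sets }A .
\end{equation}

\begin{prop}[Entropy constraints]\label{prop:entropy}
For every schedule and every probability density $v_T$, the laws $\lambda_t$ converge in $W_1$, as $t\to0^+$, to a law $\lambda[v_T]$ with mean one. The map $v_T\mapsto\lambda[v_T]$ is $1$-Lipschitz from $L^1$ to $W_1$. The curve $v$ is weakly relatively compact, the set $\omega(v_T)$ is nonempty and connected, and
\begin{equation}\label{eq:inclusion}
\omega(v_T)\subset\cC\big(u_0,\lambda[v_T]\big).
\end{equation}
\end{prop}
\begin{proof}
See Section~\ref{sec:pf-entropy}.
\end{proof}

The inclusion \eqref{eq:inclusion} collects the constraints that all convex entropies place on the endpoint. Its analogue for the Kullback--Leibler divergence gives the support inclusion in \cite{LZ}.

\section{Small-time asymptotics under a noise schedule}\label{sec:results}

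\subsection{Loss of the limit law}

Our main result shows that, for an intermediate schedule, \eqref{eq:inclusion} can be an equality for all initializations at once.

\begin{thm}[Non-convergence]\label{thm:main}
Let $d\ge2$ and let $\epsilon$ be an intermediate schedule. Let $\bar\rho$ be a probability density on a closed cube $D$, and let $\gamma>0$. There is a probability density $\rho$ on $D$ such that, with $u_0=\rho$, the following assertions hold.
\begin{enumerate}
\item[(i)] One has $\|\rho-\bar\rho\|_1<\gamma$. The density $\rho$ is bounded, is positive almost everywhere in $D$, and belongs to $W^{\alpha,1}(\R^d)$ for all $0<\alpha<1$.
\item[(ii)] For every probability density $v_T$,
\[
\omega(v_T)=\cC\big(u_0,\lambda[v_T]\big).
\]
\item[(iii)] For $v_T=G_T$, the law $v(t)$ has no weak limit as $t\to0^+$. The same is true for almost every translate of $G_T$, and for an $L^1$-open and dense set of probability densities $v_T$.
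\end{enumerate}
\end{thm}

The oscillation can involve almost all the mass.

\begin{thm}[Exchange of two modes]\label{thm:modes}
Let $d\ge2$, let $\epsilon$ be an intermediate schedule, and let $\gamma>0$. There are disjoint unit cubes $K_1,K_2$ inside a cube $D$, and a density $\rho$ satisfying Theorem~\ref{thm:main}\emph{(i)--(ii)} with $\bar\rho=\frac12\one_{K_1\cup K_2}$, such that the solution with $v_T=G_T$ satisfies
\[
\limsup_{t\to0^+}\int_{K_1}v(t)>1-\gamma
\qquad\text{and}\qquad
\limsup_{t\to0^+}\int_{K_2}v(t)>1-\gamma .
\]
\end{thm}
\begin{proof}
Both theorems are proved in Sections~\ref{sec:program} and~\ref{sec:pf-main}.
\end{proof}

\begin{rem}[Size of the limit set]
In Theorem~\ref{thm:main}(iii), the law $\lambda[v_T]$ differs from $\delta_1$. Let $a_-<1<a_+$ be its conditional means on $[0,1]$ and $(1,\infty)$. Every probability measure $gu_0$ with $a_-\le g\le a_+$ lies in $\cC(u_0,\lambda[v_T])$, by convexity. Thus every reweighting of sufficiently small contrast is an accumulation point. In particular, the sampler comes arbitrarily close to the correct law infinitely often, and leaves it each time.
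\end{rem}

\begin{rem}[Concentration on the support persists]
Since $\int e^{|z|^2/(8t)}G_t(z)\,dz=2^{d/2}$, we have $\int e^{\dist(x,S)^2/(8t)}u\le2^{d/2}$. Entropy contraction and the Donsker--Varadhan inequality, used as in \cite[Sect.~5.3]{LZ}, give for every schedule
\[
\int\dist(x,S)^2\,v(x,t)\,dx\le\big(8\,\mathrm{KL}(v_T\|u(T))+4d\log2\big)\,t .
\]
So the laws generated from $G_T$ in our examples still approach the support at rate $\sqrt t$.
\end{rem}

\subsection{Conditions for convergence}

The assumptions on the schedule and on the dimension in Theorem~\ref{thm:main} are both necessary, and the range $\alpha<1$ cannot include $\alpha=1$.

\begin{thm}[Convergence]\label{thm:conv}
Let $u_0$ have compact support. The law $v(t)$ converges weakly as $t\to0^+$, for every probability density $v_T$, in each of the following cases:
\begin{enumerate}
\item[(a)] the schedule is integrable;
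\item[(b)] the schedule is exponential;
\item[(c)] $d=1$;
\item[(d)] $u_0$ is purely atomic, or has a density in $C(\R^d)$ or in $BV(\R^d)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:pf-conv}.
\end{proof}

\subsection{Recovery of the weights}

Let $\gap(S)$ be the supremum of $\dist(S_1,S_2)$ over all partitions of $S$ into two nonempty compact sets. It is zero if $S$ is connected.

\begin{thm}[Critical growth of the noise]\label{thm:weights}
Let $d\ge1$ and let $u_0$ have compact support $S$.
\begin{enumerate}
\item[(i)] If $\Theta(c)=\infty$ for some $c>\gap(S)^2/16$, then $\|v(t)-u(t)\|_1\to0$ for every probability density $v_T$.
\item[(ii)] Suppose either that $\Theta(c)<\infty$ for some $0\le c<\gap(S)^2/16$, or that $\Theta(0)<\infty$ and $u_0$ is not a Dirac mass. Then, for almost every $y\in\R^d$, the solution with $v_T=G_T(\cdot-y)$ does not converge weakly to $u_0$.
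\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:pf-weights}.
\end{proof}

\begin{rem}
Part (ii) covers every constant $\epsilon>0$. The bias found in \cite{LZ} for $\epsilon=1$ is therefore present at every positive constant noise level, for all non-Dirac data and almost every Gaussian center. Applying (ii) to two distant atoms and translating, we also see that a schedule recovers all compactly supported data from $G_T$ if and only if $\Theta(c)=\infty$ for every $c$. These statements concern exact recovery. They do not give a lower bound on the size of the bias.
\end{rem}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:entropy}}\label{sec:pf-entropy}

If $v_T$ is regular, the laws $\lambda_t$ are carried by a fixed interval $[0,\Lambda]$. Their moments are monotone in $t$ by \eqref{eq:entropy}, so they converge in $W_1$. For two solutions,
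\[
W_1(\lambda_t,\lambda_t')\le\|v(t)-v'(t)\|_1\le\|v_T-v_T'\|_1 .
\]
This extends the convergence to all $v_T$ and proves the Lipschitz bound.

Let $t_k\to0$. The laws of $(x,h(x,t_k))$ under $u(t_k)$ have convergent marginals. Along a subsequence they converge to the law of a pair $(Y,H)$ with $Y\sim u_0$ and $H\sim\lambda[v_T]$. Convergence in $W_1$ makes the second coordinate uniformly integrable. Hence $\int\varphi\,v(t_k)\to\E[\varphi(Y)H]$ for bounded continuous $\varphi$. This proves relative compactness and, by \eqref{eq:coupling}, the inclusion \eqref{eq:inclusion}. Finally, the limit set of a continuous, relatively compact curve in a metric space is nonempty and connected. \qed

\subsection{Estimates for separated clusters}

When $u_0=\sum_i\mu_i$ is a sum of nonnegative measures, we write $u_i(t)=G_t*\mu_i$. The first lemma bounds the mass that crosses a gap. Its uniformity in the data is essential later.

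\begin{lem}[Leakage]\label{lem:leak}
Let $u_0=\mu_1+\mu_2$, where the supports of $\mu_1,\mu_2$ lie in $B_R(0)$ and are at distance at least $\delta$. For $0<\theta<1$ and $0<t\le r\le T$,
\begin{equation}\label{eq:leak}
\|\cS_{t,r}u_1(r)-u_1(t)\|_1\le C(1+R)^{d+2}\int_t^r(1+\epsilon(q))\,q^{-2-d/2}e^{-\theta\delta^2/(16q)}\,dq,
\end{equation}
where $C$ depends only on $d,T,\theta$.
\end{lem}
\begin{proof}
If one of the measures is zero, the left side vanishes. Otherwise put $s_i=\nabla\log u_i$. Since $su=s_1u_1+s_2u_2$,
\[
\frac{\mathcal Ru_1}{1+\epsilon}=\dv\Big(\frac{u_1u_2}{u}(s_1-s_2)\Big)
=\frac{u_1u_2}{u}\Big(\langle s_1+s_2-s,\,s_1-s_2\rangle+\dv(s_1-s_2)\Big).
\]
By \eqref{eq:score} and $u\ge2\sqrt{u_1u_2}$, this is at most $t^{-2}R(|x|+R)\sqrt{u_1u_2}$ in absolute value. Let $d_i$ be the distance from $x$ to the support of $\mu_i$. Then $d_1^2+d_2^2$ is at least $\delta^2/2$ and at least $2(|x|-R)_+^2$. Therefore
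\begin{equation}\label{eq:overlap}
\sqrt{u_1u_2}\le\frac{e^{-(d_1^2+d_2^2)/(8t)}}{(4\pi t)^{d/2}}
\le(4\pi t)^{-d/2}\exp\Big(-\frac{\theta\delta^2}{16t}-\frac{(1-\theta)(|x|-R)_+^2}{4T}\Big).
\end{equation}
Integrate in $x$ and apply \eqref{eq:duhamel}.
\end{proof}

\begin{lem}[Equilibration]\label{lem:equil}
Let $u_0=\mu_1+\dots+\mu_N$, where the $\mu_i$ are nonzero and their supports are at mutual distance at least $\delta$. Let $0\le c<\delta^2/16$ satisfy $\Theta(c)=\infty$. Assume that, for all $i$ and all $\phi\in C_b^\infty$,
\begin{equation}\label{eq:poincare}
\inf_{a\in\R}\int|\phi-a|^2u_i(t)\le Ce^{c/t}\int|\nabla\phi|^2u(t)+\chi(t)\|\phi\|_\infty^2,
\end{equation}
where $\chi(t)\to0$ as $t\to0^+$. Then for every $f\in L^1$ there are numbers $a_i$ such that
\[
\Big\|\cS_{t,T}f-\sum_ia_iu_i(t)\Big\|_1\longrightarrow0 .
\]
\end{lem}
\begin{proof}
Suppose first that $f$ is a regular probability density, with $h\le\Lambda$. For small $t$, define $r=r(t)$ by $\int_t^r\epsilon(q)e^{-c/q}dq=1$. Then $r\to0$ as $t\to0$, because $\Theta(c)=\infty$. There is $q=q(t)\in[t,r]$ with
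\[
e^{c/q}\cE(q)\le\int_t^r\epsilon\,\cE,
\]
and the right side tends to zero by \eqref{eq:diss}. By \eqref{eq:poincare}, there are $a_i(t)\in[0,\Lambda]$ with $\|v(q)-\sum_ia_i(t)u_i(q)\|_1\to0$.

Choose $\theta<1$ with $\theta\delta^2/16>c$. The integral in \eqref{eq:leak} is at most
\[
(r+1)\sup_{0<\tau\le r}\tau^{-2-d/2}e^{-(\theta\delta^2/16-c)/\tau}\longrightarrow0 .
\]
Applying Lemma~\ref{lem:leak} on $[t,q]$ to each splitting $u_0=\mu_i+(u_0-\mu_i)$, we get
\[
\Big\|v(t)-\sum_ia_i(t)u_i(t)\Big\|_1\longrightarrow0 .
\]
By \eqref{eq:overlap}, $\int u_iu_j/u\to0$ for $i\ne j$. Hence $\int|h(t)-a_i(t)|\,u_i(t)\to0$ for each $i$. It follows that every element of $\omega(f)$ has the form $\sum_ia_i\mu_i$, with $\sum_i\mu_i(\R^d)\delta_{a_i}=\lambda[f]$. Only finitely many vectors $(a_i)$ satisfy this condition. Since $\omega(f)$ is connected, it is a single point, and the $a_i(t)$ converge.

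By linearity the conclusion holds for all regular $f$. Lower semicontinuity gives $\sum_i|a_i|\mu_i(\R^d)\le\|f\|_1$, so it extends to $L^1$ by density.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:pf-conv}

The functions $f$ for which $\int\varphi\,\cS_{t,T}f$ converges for every $\varphi\in C_b^\infty$ form a closed subspace of $L^1$. By relative compactness, it suffices to treat a family of regular probability densities with dense span. We may thus assume $0\le h\le\Lambda$.

\medskip
\noindent\textbf{Step 1 (Integrable schedules).}
By \eqref{eq:diss} and \eqref{eq:speed}, $\int\varphi\,v(t)$ is Cauchy as $t\to0^+$.

\medskip
\noindent\textbf{Step 2 (Exponential schedules).}
Let $\Theta(c_0)=\infty$ and $0<\delta_0<4\sqrt{c_0}$. Call two points of $S$ equivalent if they are joined by a finite chain in $S$ with steps of length at most $\delta_0$. The classes $S_1,\dots,S_N$ are relatively open, hence finite in number and compact. Their mutual distances are thus at least some $\delta>\delta_0$. Put $\mu_i=u_0|_{S_i}$ and choose $c,\varrho$ with
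\[
\delta_0^2/16<c<\min\{c_0,\delta^2/16\},\qquad \delta_0/2<\varrho<2\sqrt c .
\]
Let $U_i$ be the union of the open balls $B_\varrho(z)$, with $z$ in a fine finite net of $S_i$. Then $U_i$ contains $S_i$ and is connected. As a connected finite union of balls, it satisfies the Poincar\'e inequality for Lebesgue measure. On $U_i$,
\[
u_i\le(4\pi t)^{-d/2},\qquad u\ge(4\pi t)^{-d/2}e^{-c/t}\min_zu_0\big(B_{2\sqrt c-\varrho}(z)\big),
\]
and the minimum is positive. This gives \eqref{eq:poincare} with $\chi(t)=4\max_i\int_{U_i^c}u_i(t)\to0$. Since $\Theta(c)=\infty$, Lemma~\ref{lem:equil} applies.

\medskip
\noindent\textbf{Step 3 (Dimension one).}
Every function in $C_c^\infty(\R)$ is the difference of two positive nondecreasing functions in $C_b^\infty$. We may therefore assume that $h(T)$ is nondecreasing. The flow in \eqref{eq:FK} preserves order, so each $h(t)$ is nondecreasing. The law of $(x,h(x,t))$ under $u(t)$ is then the quantile coupling of $u(t)$ and $\lambda_t$. It converges to the quantile coupling of $u_0$ and $\lambda[v_T]$. By Section~\ref{sec:pf-entropy}, $v(t)$ converges.

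\medskip
\noindent\textbf{Step 4 (Atomic, continuous and $BV$ data).}
By Step~1, we may assume $\Theta(0)=\infty$. A set $E$ of finite perimeter is \emph{indecomposable} if it has no partition into two sets of positive measure whose perimeters sum to $\Per(E)$. Cubes are indecomposable. Up to a null set, every set of finite perimeter is a countable union of indecomposable sets \cite[Thm.~1]{ACMM}.

In each case of (d), $u_0$ is carried by countably many sets $E_i$ with the following property. Either $E_i$ is an atom, or $E_i$ is indecomposable and the density is bounded below on it by a positive constant. For a continuous density, take closed cubes in its positivity set. For a $BV$ density, the coarea formula gives superlevel sets of finite perimeter at levels tending to zero, and we decompose these. Let $\mu_i$ be the Dirac mass, or Lebesgue measure, on $E_i$. Then $\mu_i\le C_iu_0$.

Let $v(t_k)$ converge weakly to $\nu$, where $t_k\to0$. Define $r_k$ by $\int_{t_k}^{r_k}\epsilon=1$. As in Lemma~\ref{lem:equil}, $r_k\to0$ and there are $q_k\in[t_k,r_k]$ with $\cE(q_k)\to0$. By \eqref{eq:speed}, $v(q_k)$ also converges to $\nu$. Put $h_k=h(q_k)$. We claim that, along a subsequence, there are constants $a_i$ with
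\begin{equation}\label{eq:const}
\int|h_k-a_i|\;G_{q_k}*\mu_i\longrightarrow0\qquad\text{for every }i .
\end{equation}

By diagonal extraction, it is enough to treat one $i$. For an atom, use the Gaussian Poincar\'e inequality. Otherwise write $E=E_i$ and $w_k=G_{q_k}*\one_E$. Then
\[
\|w_k-\one_E\|_1\to0,\qquad\|\nabla w_k\|_1\le\Per(E),\qquad\int|\nabla h_k|\,w_k\le C_i\,\cE(q_k)^{1/2}\to0 .
\]
Thus $h_kw_k$ is bounded in $W^{1,1}$, and along a subsequence $h_k\to g$ almost everywhere on $E$. For smooth $\Psi:\R\to[0,1]$,
\[
\big\|\nabla\big(\Psi(h_k)w_k\big)\big\|_1+\big\|\nabla\big((1-\Psi(h_k))w_k\big)\big\|_1\le\Per(E)+o(1).
\]
Let $k\to\infty$ and then let $\Psi\to\one_{(z,\infty)}$ pointwise. Lower semicontinuity of the variation gives
\[
\Per(E\cap\{g>z\})+\Per(E\cap\{g\le z\})\le\Per(E).
\]
The reverse inequality always holds. So one of these two sets is null for every $z$, and $g$ is constant. This proves \eqref{eq:const}.

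Let $E_i'=E_i\setminus\bigcup_{j<i}E_j$, discarding those of $u_0$-measure zero. Since $u_0|_{E_i'}\ll\mu_i$ and $0\le h_k\le\Lambda$, the limit \eqref{eq:const} also holds with $u_0|_{E_i'}$ in place of $\mu_i$. Summing over $i$ by dominated convergence, we find
\[
\nu=\sum_ia_i\,u_0|_{E_i'},\qquad\lambda[v_T]=\sum_iu_0(E_i')\,\delta_{a_i}.
\]
Thus each $\nu\in\omega(v_T)$ is determined by the numbers $\nu(E_i')/u_0(E_i')$, which lie in the countable set of atoms of $\lambda[v_T]$. These numbers are weakly continuous functions on $\{\nu\le\Lambda u_0\}$, because $\one_{E_i'}$ can be approximated in $L^1(u_0)$ by continuous functions. They are therefore constant on the connected set $\omega(v_T)$. \qed

\subsection{Proof of Theorem~\ref{thm:weights}}\label{sec:pf-weights}

We use the following lemma, proved in Appendix~\ref{app}.

\begin{lem}[Density]\label{lem:dense}
\emph{(i)} For $0<\tau<T$, the range of $\cS_{\tau,T}$ is dense in $L^1$.
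\emph{(ii)} If $E\subset\R^d$ has positive measure, the functions $G_T(\cdot-y)$, $y\in E$, span a dense subspace of $L^1$.
\end{lem}

For part (i) of the theorem, repeat Step~2 of Section~\ref{sec:pf-conv} with $\gap(S)<\delta_0<4\sqrt{c_0}$, where $c_0$ is the given exponent. Then $N=1$, and conservation of mass gives $a_1=1$ in Lemma~\ref{lem:equil}.

For part (ii), consider the closed subspace
\begin{equation}\label{eq:N}
\mathcal N=\Big\{f\in L^1:\ \cS_{t,T}f\to\Big(\int f\Big)u_0\text{ weakly as }t\to0^+\Big\}.
\end{equation}
If the conclusion fails, Lemma~\ref{lem:dense}(ii) gives $\mathcal N=L^1$. By Lemma~\ref{lem:dense}(i) and contractivity,
\begin{equation}\label{eq:forget}
\cS_{t,\tau}g\to\Big(\int g\Big)u_0\quad\text{weakly as }t\to0^+,\qquad\text{for all }g\in L^1,\ 0<\tau<T .
\end{equation}

Under the first hypothesis, write $u_0=\mu_1+\mu_2$ with nonzero measures whose supports are at distance $\delta$, where $\theta\delta^2/16>c$ for some $\theta<1$. Take $g=u_1(\tau)$. By \eqref{eq:forget}, $\|\mu_1(\R^d)u_0-\mu_1\|_1$ is at most the right side of \eqref{eq:leak} on $(0,\tau)$. This tends to zero with $\tau$, which is impossible.

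Under the second hypothesis, take $\varphi\in C_b^\infty$ with values in $[0,1]$ that is not constant on $S$, and let $g=\varphi u(\tau)$. By \eqref{eq:diss}, \eqref{eq:speed} and \eqref{eq:forget},
\[
\Big|\int\varphi^2u(\tau)-\int\varphi\,u(\tau)\int\varphi\,du_0\Big|\le\|\nabla\varphi\|_\infty\Big(\sqrt{2d\tau}+\Big(\int_0^\tau\epsilon\Big)^{1/2}\Big).
\]
Letting $\tau\to0$ shows that $\varphi$ has zero variance under $u_0$, a contradiction. \qed

\subsection{Averaging by perturbation of the data}\label{sec:program}

From now on $d\ge2$ and the schedule is intermediate. The construction uses two small changes of the data. A thin empty wall has little effect at first, but it is eventually impermeable because the schedule is not exponential. A bridge of very low density also has little effect at first. It eventually equalizes $h$ across the regions it joins, because the schedule is not integrable.

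Fix a closed cube $D$ and a constant $M$. For a probability density $\rho$ on $D$, write $\rho(F)=\int_F\rho$, and let $\cS^\rho_{t,r}$ be the solution operators for $u_0=\rho$.

\begin{lem}[Continuity at positive times]\label{lem:cont}
For fixed $t>0$ and $f\in L^1$, the map $\rho\mapsto\cS^\rho_{t,T}f$ is continuous from $L^1$ to $L^1$.
\end{lem}
\begin{proof}
By contractivity, assume $f\in C_c^\infty$. Let $\rho_n\to\rho$, with scores $s_n$ and $s$, and let $v$ be the solution for $\rho$. Its residual in the equation for $\rho_n$ is $(1+\epsilon)\dv((s-s_n)v)$. By \eqref{eq:score}, $s-s_n$ and its divergence are uniformly bounded on $\R^d\times[t,T]$ and tend to zero pointwise. Since $|v|+|\nabla v|$ is integrable there, \eqref{eq:duhamel} and dominated convergence give the result.
\end{proof}

Call a probability density $\rho\in BV(\R^d)$ \emph{admissible} if $\|\rho\|_\infty<M$ and there are pairwise disjoint sets $K_1,\dots,K_N\subset D$ with the following properties. Each $K_i$ is the closure of a connected Lipschitz open set. The density $\rho$ is bounded below by a positive constant on $\bigcup_iK_i$ and vanishes elsewhere. We call the $K_i$ the \emph{components} of $\rho$.

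Each measure $\mu_i=\one_{K_i}\rho$ satisfies a Poincar\'e inequality with some constant $C_i$. By tensorization, $G_t*\mu_i$ satisfies one with constant $C_i+2t$. So \eqref{eq:poincare} holds with $c=0$ and $\chi=0$. Since $\Theta(0)=\infty$, Lemma~\ref{lem:equil} gives the $L^1$ limit
\begin{equation}\label{eq:L}
L_\rho f:=\lim_{t\to0^+}\cS^\rho_{t,T}f=\sum_ia_i(f)\one_{K_i}\rho,\qquad f\in L^1 .
\end{equation}

We will use the complete norm
\[
\|\rho\|_*=\|\rho\|_1+\sup_{0<|z|\le1}\frac{\|\rho(\cdot+z)-\rho\|_1}{|z|\log(e/|z|)} .
\]
A function of finite norm lies in $W^{\alpha,1}$ for every $\alpha<1$. A sequence that is bounded in $BV$ and converges in $L^1$ also converges in $\|\cdot\|_*$, because $\|g(\cdot+z)-g\|_1\le\min\{|z|\,\|g\|_{BV},2\|g\|_1\}$.

Consider pairs $(\rho,B)$, where $\rho\le M$ is a probability density on $D$ with $\|\rho\|_*<\infty$, and $B$ is a linear contraction of $L^1(\R^d)$. Fix a sequence $(f_k)$ of probability densities in $C_c^\infty$ that is dense among all probability densities. The metric
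\[
\|\rho-\rho'\|_*+\sum_k2^{-k}\|Bf_k-B'f_k\|_1
\]
on these pairs is complete, and it induces the strong operator topology on the second factor. Define
\[
\cX=\text{closure of }\{(\rho,L_\rho):\rho\text{ admissible}\}.
\]
We call the elements of the set in braces \emph{admissible pairs}. For a Borel set $F\subset D$ with $\rho(F)>0$, averaging over $F$ is the $L^1$ contraction
\[
A_F^\rho b=\one_{F^c}\,b+\frac{\int_Fb}{\rho(F)}\,\one_F\,\rho .
\]

\begin{lem}[One averaging step]\label{lem:program}
Let $\rho$ be admissible and $\rho(F)>0$. Every neighborhood of $(\rho,A^\rho_FL_\rho)$ contains admissible pairs $(\sigma,L_\sigma)$ for which $D\cap\{\sigma=0\}$ has arbitrarily small measure.
\end{lem}
\begin{proof}
Let $Q_1,\dots,Q_n$ be disjoint closed cubes in the interior of $D$, and let $Q_0=D\setminus\bigcup_{i\ge1}Q_i$. Assume $\rho(Q_i)>0$ for $0\le i\le n$. We first prove the assertion with $A_F^\rho$ replaced by
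\[
Pb=\sum_{i=0}^n\frac{\int_{Q_i}b}{\rho(Q_i)}\,\one_{Q_i}\,\rho .
\]
For $i\ge1$, let $Q_i^\zeta$ be the open cube concentric with $Q_i$ whose side is longer by $2\zeta$. Set
\[
D_\zeta=D\setminus\bigcup_{i\ge1}(Q_i^\zeta\setminus Q_i),\qquad
\rho_\zeta=\frac{\one_{D_\zeta}\rho}{\rho(D_\zeta)},\qquad
\rho_{\zeta,\eta}=(1-\eta)\rho_\zeta+\eta\,\frac{\one_{D_\zeta}}{|D_\zeta|}.
\]
For small $\zeta,\eta>0$, the density $\rho_{\zeta,\eta}$ is admissible. Its components are $Q_1,\dots,Q_n$ and $Q_0\cap D_\zeta$, at mutual distance at least $\zeta$. The last of these is connected because $d\ge2$; this is the only use of that assumption. These densities are bounded in $BV$, so $\|\rho_{\zeta,\eta}-\rho\|_*\to0$ as $\zeta,\eta\to0$. Also $|D\setminus D_\zeta|\to0$. A basic neighborhood involves only finitely many $f_k$. It is thus enough to show, for each probability density $f$, that
\begin{equation}\label{eq:goal}
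\lim_{\zeta\to0}\ \limsup_{\eta\to0}\ \|L_{\rho_{\zeta,\eta}}f-PL_\rho f\|_1=0 .
\end{equation}

Write $L_\rho f=a\rho$, where $a=\sum_ja_j\one_{K_j}\ge0$. For a probability density $\sigma$ on $D$, put
\[
e(\sigma,t)=\|\cS^\sigma_{t,T}f-G_t*(a\sigma)\|_1 .
\]
This is continuous in $\sigma$ by Lemma~\ref{lem:cont}, and $e(\rho,t)\to0$ as $t\to0$. Fix $R$ with $D\subset B_R(0)$. Let $\kappa_\delta(\tau)$ be the right side of \eqref{eq:leak} on $(0,\tau)$, with $\theta=1/2$. Since the schedule is not exponential, $\kappa_\delta(\tau)\to0$ as $\tau\to0$ for every $\delta>0$.

\medskip
\noindent\textbf{Step 1 (The walls barely change the limit).}
Let $\delta>0$ be a lower bound for the distances between the $K_j$. The density $\rho_\zeta$ vanishes outside $\bigcup_jK_j$. Applying Lemma~\ref{lem:leak} to each $\one_{K_j}\rho_\zeta$ gives
\[
e(\rho_\zeta,t)\le e(\rho_\zeta,\tau)+\kappa_\delta(\tau)\sum_ja_j,\qquad 0<t\le\tau .
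\]
Put $e_\zeta=\limsup_{t\to0}e(\rho_\zeta,t)$. Letting $t$, then $\zeta$, and then $\tau$ tend to zero, we obtain $e_\zeta\to0$ as $\zeta\to0$.

\medskip
\noindent\textbf{Step 2 (The bridge averages within the walls).}
Fix $\zeta$ and write $\sigma=\rho_{\zeta,\eta}$. By \eqref{eq:L} with horizon $\tau$, the $L^1$ limits
\[
w_i=\lim_{t\to0}\cS^\sigma_{t,\tau}\big(G_\tau*(a\one_{Q_i}\sigma)\big),\qquad
\bar w_i=\lim_{t\to0}\cS^\sigma_{t,\tau}\big(G_\tau*(\one_{Q_i}\sigma)\big)
\]
exist for $0\le i\le n$. Positivity gives $0\le w_i\le\|a\|_\infty\bar w_i$. Lemma~\ref{lem:leak} gives $\|\bar w_i-\one_{Q_i}\sigma\|_1\le\kappa_\zeta(\tau)$, uniformly in $\eta$. Thus $w_i$ has total mass $\int_{Q_i}a\sigma$, of which at most $\|a\|_\infty\kappa_\zeta(\tau)$ lies outside $Q_i$. Since $\|L_\sigma f-\sum_iw_i\|_1\le e(\sigma,\tau)$,
\[
\Big|\int_{Q_i}L_\sigma f-\int_{Q_i}a\sigma\Big|\le e(\sigma,\tau)+(n+1)\|a\|_\infty\kappa_\zeta(\tau).
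\]
Letting $\eta\to0$ and then $\tau\to0$ yields
\[
\limsup_{\eta\to0}\Big|\int_{Q_i}L_{\rho_{\zeta,\eta}}f-\int_{Q_i}a\rho_\zeta\Big|\le e_\zeta .
\]
By \eqref{eq:L}, $L_\sigma f$ is a constant multiple of $\sigma$ on each $Q_i$, so it is determined by these $n+1$ integrals. Together with Step~1, this proves \eqref{eq:goal}.

\medskip
\noindent\textbf{Step 3 (General sets).}
Divide $D$ into dyadic cubes of generation $p$. Choose a union $F_p$ of them with $|F_p\triangle F|\to0$ as $p\to\infty$. Shrink each of the other cubes about its center by the factor $1-1/p$, and keep those of positive $\rho$-measure as $Q_1,\dots,Q_n$. Then $\rho(Q_0\triangle F)\to0$, and the diameters of $Q_1,\dots,Q_n$ tend to zero. The corresponding operators satisfy $P(a\rho)\to A_F^\rho(a\rho)$ in $L^1$ for continuous $a$. By contractivity this holds for all $a\in L^1(\rho)$. Hence $PL_\rho\to A^\rho_FL_\rho$ strongly, which completes the proof.
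\end{proof}

The map $(\rho,B)\mapsto(\rho,A_F^\rho B)$ is continuous on the open set where $\rho(F)>0$. By Lemma~\ref{lem:program}, it sends points of $\cX$ to points of $\cX$. A \emph{word} $\mathsf W$ is a finite composition of such maps, and we write $\mathsf W(\rho,B)=(\rho,\mathsf W^\rho B)$. Thus
\begin{equation}\label{eq:words}
\text{every word is a continuous map from an open subset of }\cX\text{ into }\cX .
\end{equation}
A single averaging step loses information. The next lemma shows that many small steps can rearrange it with almost no loss.

\begin{lem}[Counter-current exchange]\label{lem:exchange}
Let $(K_i)_{i\le N}$ and $(K_i')_{i\le N}$ be Borel partitions of $D$, up to $\rho$-null sets, with $\rho(K_i)=\rho(K_i')$. For every $\gamma>0$ there is a word $\mathsf W$, defined at $\rho$, such that
\[
\|\mathsf W^\rho(\one_{K_i}\rho)-\one_{K_i'}\rho\|_1<\gamma\qquad\text{for all }i .
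\]
\end{lem}
\begin{proof}
Finitely many swaps of subsets of equal measure turn the first partition into the second. Indeed, split $K_1\setminus K_1'$ into pieces with the same measures as the sets $K_1'\cap K_j$, $j\ne1$. Swap the corresponding pieces, and continue with the remaining indices. Since words act by contractions, it suffices to approximate one swap, of $F\subset K_i$ with $F'\subset K_j$, where $i\ne j$ and $\rho(F)=\rho(F')>0$.

Divide $F$ and $F'$ into pieces $F_1,\dots,F_n$ and $F_1',\dots,F_n'$ of equal measure. Let $\mathsf W$ average successively over the sets $F_p\cup F_q'$, in the lexicographic order of $(p,q)$. It fixes $a\rho$ whenever $a$ is constant on $F\cup F'$. So we only need to show that $\mathsf W^\rho(\one_F\rho)$ is close to $\one_{F'}\rho$.

Start from $a=\one_F$, and let $x_{p,q}$ be the value on $F_p\cup F_q'$ just after step $(p,q)$. Then
\[
x_{p,q}=\tfrac12(x_{p,q-1}+x_{p-1,q}),\qquad x_{p,0}=1,\qquad x_{0,q}=0 .
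\]
Hence $x_{p,q}$ is the probability that a fair coin shows $q$ heads before $p$ tails. Let $\xi$ be the number of tails before the $n$-th head; it has mean $n$ and variance $2n$. The final value on $F_p$ is $x_{p,n}=\mathbb P(\xi<p)$, and
\[
\sum_{p=1}^nx_{p,n}=\E(n-\xi)_+=\tfrac12\E|\xi-n|\le\sqrt{n/2}.
\]
All values stay in $[0,1]$ and mass is conserved. The error $\|\mathsf W^\rho(\one_F\rho)-\one_{F'}\rho\|_1$ is therefore twice the mass left in $F$, which makes it at most $\sqrt{2/n}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:modes}}\label{sec:pf-main}

We show that a Baire generic point of $\cX$ has the property in Theorem~\ref{thm:main}(ii), and then choose such a point in a suitable open set.

\medskip
\noindent\textbf{Step 1 (Continuity of the constraints).}
For probability densities $b\ll\rho$, let $\lambda(\rho,b)$ be the law of $b/\rho$ under $\rho$. Suppose that $b\le\Lambda\rho$ and $b'\le\Lambda\rho'$. Couple $Y\sim\rho$ and $Y'\sim\rho'$ so that $\mathbb P(Y\ne Y')=\frac12\|\rho-\rho'\|_1$. Where both densities are positive, $|b/\rho-b'/\rho'|\,\rho\le|b-b'|+\Lambda|\rho-\rho'|$. It follows that
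\begin{equation}\label{eq:W1}
W_1\big(\lambda(\rho,b),\lambda(\rho',b')\big)\le\|b-b'\|_1+2\Lambda\|\rho-\rho'\|_1 .
\end{equation}
Next let $\lambda,\lambda'$ be laws on $[0,\Lambda]$ with mean one, and represent $\nu\in\cC(\rho,\lambda)$ by \eqref{eq:coupling}. Glue $(Y,H)$ to the coupling $(Y,Y')$ and to an optimal coupling $(H,H')$. The pair $(Y',H')$ defines $\nu'\in\cC(\rho',\lambda')$ with
\begin{equation}\label{eq:haus}
\|\nu-\nu'\|_1\le W_1(\lambda,\lambda')+\Lambda\|\rho-\rho'\|_1 .
\end{equation}
If $\rho=\rho'$, both estimates hold without any bound $\Lambda$.

For each $k$ there is $\Lambda_k$ with $f_k\le\Lambda_k\,G_T*\rho$ for all probability densities $\rho$ on $D$. Hence $\cS^\rho_{t,T}f_k\le\Lambda_kG_t*\rho$, and $0\le Bf_k\le\Lambda_k\rho$ for all $(\rho,B)\in\cX$. By density, for every probability density $f$, the function $Bf$ is a probability density with $Bf\ll\rho$. Define
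\[
\cC_f(\rho,B)=\cC\big(\rho,\lambda(\rho,Bf)\big).
\]
Use the Hausdorff distance associated with $\|\cdot\|_1$. By \eqref{eq:W1} and \eqref{eq:haus}, $\cC_f(\rho,B)$ is $1$-Lipschitz in $f$, and it is continuous on $\cX$ for $f=f_k$. It is therefore continuous on $\cX$ for every $f$.

\medskip
\noindent\textbf{Step 2 (Open dense sets).}
Let $(\nu_j)$ be a $\beta$-dense sequence of probability measures. For integers $j,k,n\ge1$, define subsets of $\cX$ by the following conditions on $(\rho,B)$:
\begin{align*}
\mathcal P_n:&\quad |D\cap\{\rho=0\}|<1/n;\\
\mathcal U_{k,n}:&\quad \|\cS^\rho_{t,T}f_k-Bf_k\|_1<1/n\ \text{ for some }t<1/n;\\
\mathcal V_{j,k,n}:&\quad \beta\big(\nu_j,\cC_{f_k}(\rho,B)\big)>1/n,\ \text{ or }\ \beta\big(\nu_j,\cS^\rho_{t,T}f_k\big)<2/n\ \text{ for some }t<1/n .
\end{align*}
The first set is open because the measure of the zero set is upper semicontinuous in $L^1(D)$. The others are open by Lemma~\ref{lem:cont} and Step~1.

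The set $\mathcal U_{k,n}$ contains all admissible pairs, so it is dense. If $F$ is a component of an admissible $\rho$, then $A_F^\rho L_\rho=L_\rho$. Lemma~\ref{lem:program} thus shows that $\mathcal P_n$ is dense.

To see that $\mathcal V_{j,k,n}$ is dense, take a nonempty open set $\mathcal O\subset\cX$ and an admissible pair $\mathbf x=(\rho,L_\rho)\in\mathcal O$. Write $L_\rho f_k=\sum_ia_i\one_{K_i}\rho$. If $\mathbf x\notin\mathcal V_{j,k,n}$, there is $\nu\in\cC_{f_k}(\mathbf x)$ with $\beta(\nu_j,\nu)<2/n$. In its representation \eqref{eq:coupling}, we may write $H=a_I$ for a random index $I$ with $\mathbb P(I=i)=\rho(K_i)$.

Partition $D$ into finitely many Borel sets $D_l$ of small diameter. Split each $D_l$ into pieces $D_{l,i}$ with $\rho(D_{l,i})=\mathbb P(Y\in D_l,\,I=i)$, and put $K_i'=\bigcup_lD_{l,i}$. Then $\rho(K_i')=\rho(K_i)$. Moreover, $b'=\sum_ia_i\one_{K_i'}\rho$ gives each $D_l$ the same mass as $\nu$. So $\beta(\nu_j,b')<2/n$ if the diameters are small enough.

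Lemma~\ref{lem:exchange} provides a word $\mathsf W$ that approximately carries $(K_i)$ to $(K_i')$, and a word $\mathsf W'$ that approximately carries it back. The range of $L_\rho$ lies in the span of the $\one_{K_i}\rho$. With sufficient accuracy we thus have
\[
\beta\big(\nu_j,\mathsf W^\rho L_\rho f_k\big)<2/n,\qquad\mathsf W'\mathsf W\mathbf x\in\mathcal O .
\]
By \eqref{eq:words}, $\mathsf W\mathbf x$ is a limit of admissible pairs, and $\mathsf W'$ is continuous near it. Hence there is an admissible pair $\mathbf x_1=(\rho_1,L_{\rho_1})$ with
\[
\beta(\nu_j,L_{\rho_1}f_k)<2/n,\qquad\mathsf W'\mathbf x_1\in\mathcal O .
\]
The first component of $\mathsf W'\mathbf x_1$ is $\rho_1$, and $\cS^{\rho_1}_{t,T}f_k\to L_{\rho_1}f_k$. The second alternative in the definition of $\mathcal V_{j,k,n}$ depends only on this component. So $\mathsf W'\mathbf x_1\in\mathcal O\cap\mathcal V_{j,k,n}$.

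\medskip
\noindent\textbf{Step 3 (Generic data).}
By Baire's theorem, the intersection $\mathcal G$ of all these sets is dense in $\cX$. Let $(\rho,B)\in\mathcal G$ and $u_0=\rho$. Then $\rho\le M$, $\|\rho\|_*<\infty$, and $\rho>0$ almost everywhere in $D$.

Membership in the sets $\mathcal U_{k,n}$ gives times $t_n\to0$ along which $\cS^\rho_{t_n,T}f_k\to Bf_k$ in $L^1$. Since $u(t_n)\to\rho$ in $L^1$, estimate \eqref{eq:W1} gives $\lambda[f_k]=\lambda(\rho,Bf_k)$. Both sides are $1$-Lipschitz in the initial density, so $\lambda[f]=\lambda(\rho,Bf)$ for every $f$.

Let $\nu\in\cC_{f_k}(\rho,B)$ and $n\ge1$, and choose $j$ with $\beta(\nu_j,\nu)\le1/n$. Membership in $\mathcal V_{j,k,n}$ gives $t<1/n$ with $\beta(\nu,\cS^\rho_{t,T}f_k)<3/n$. Hence $\nu\in\omega(f_k)$. For general $f$ and $\nu\in\cC_f(\rho,B)$, Step~1 and contractivity now give
\[
\liminf_{t\to0^+}\beta(\nu,\cS^\rho_{t,T}f)\le2\|f-f_k\|_1\qquad\text{for all }k,
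\]
so $\nu\in\omega(f)$. Together with \eqref{eq:inclusion}, this proves
\begin{equation}\label{eq:generic}
\omega(f)=\cC_f(\rho,B)=\cC(\rho,\lambda[f])\qquad\text{for every probability density }f .
\end{equation}

\medskip
\noindent\textbf{Step 4 (Proof of Theorem~\ref{thm:main}).}
Choose a probability density $\rho_0$ with $\|\rho_0-\bar\rho\|_1<\gamma$ that is a positive combination of indicators of finitely many disjoint closed cubes in the interior of $D$. We use at least two cubes, so its support has a positive gap. Take $M>\|\rho_0\|_\infty$. By Theorem~\ref{thm:weights}(ii), $L_{\rho_0}G_T(\cdot-y)\ne\rho_0$ for almost every $y$. Replacing $\rho_0$ by $\rho_0(\cdot+y)$ for a small such $y$, we may assume $L_{\rho_0}G_T\ne\rho_0$.

Choose $(\rho,B)\in\mathcal G$ so close to $(\rho_0,L_{\rho_0})$ that $\|\rho-\bar\rho\|_1<\gamma$ and $BG_T\ne\rho$. Step~3 gives assertions (i) and (ii). By \eqref{eq:generic}, $\omega(G_T)$ contains the two distinct points $\rho$ and $BG_T$.

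Since $\rho\in\omega(v_T)$ for every $v_T$, a probability solution converges if and only if $v_T$ lies in the closed subspace $\mathcal N$ of \eqref{eq:N}. We have shown that $G_T\notin\mathcal N$. By Lemma~\ref{lem:dense}(ii), almost every translate of $G_T$ lies outside $\mathcal N$. Finally, if $f\in\mathcal N$, then $(1-\eta)f+\eta G_T\notin\mathcal N$ for $0<\eta<1$. So the probability densities outside $\mathcal N$ form an open dense set. This proves (iii).

\medskip
\noindent\textbf{Step 5 (Proof of Theorem~\ref{thm:modes}).}
Let $K_1=[0,1]^d$, $K_2=K_1+\ell e_1$ with $\ell\ge2$, and $\mu_i=\frac12\one_{K_i}$. Put $\rho_0=\mu_1+\mu_2$. Choose $\Lambda$, independently of $\ell$, such that $\|(G_T-\Lambda\,G_T*\mu_1)_+\|_1<\gamma/2$. Positivity and Lemma~\ref{lem:leak} give
\[
\int_{K_2}L_{\rho_0}G_T\le\frac\gamma2+C\Lambda\,\ell^{d+2}\int_0^T(1+\epsilon(q))\,q^{-2-d/2}e^{-(\ell-1)^2/(32q)}\,dq .
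\]
The integral is finite for $\ell=2$, and hence is $O(e^{-(\ell-1)^2/(32T)})$. Fix $\ell$ so large that the right side is less than $\gamma$. Then $L_{\rho_0}G_T=a_1\mu_1+a_2\mu_2$ with $a_1/2>1-\gamma$.

Take $M=1$ and a cube $D\supset K_1\cup K_2$. The set $\cC_{G_T}(\rho_0,L_{\rho_0})$ contains both $a_1\mu_1+a_2\mu_2$ and $a_2\mu_1+a_1\mu_2$. Choose $(\rho,B)\in\mathcal G$ close to $(\rho_0,L_{\rho_0})$. By Step~1 and \eqref{eq:generic}, for each $i=1,2$ there is $\nu\in\omega(G_T)$ with $\nu(K_i)>1-\gamma$. Since $\nu\ll\rho$, it gives no mass to $\partial K_i$. Therefore $\int_{K_i}v(t)\to\nu(K_i)$ along a sequence $t\to0^+$. \qed

\section{Conclusions and perspectives}\label{sec:concl}

For exact-score generation in dimension at least two, the existence of a limit law is not monotone in the amount of noise. It holds for all compactly supported data when the schedule is integrable or exponential, and it fails for some data under every schedule in between. In that range the entropy inequalities can be the only restriction on the accumulation points.

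Our examples depend on the schedule and are obtained by a category argument. We have no explicit formula for them and no estimate of how many oscillations occur before a given stopping time. Such an estimate would be needed to assess the effect on samplers that stop early. Theorem~\ref{thm:weights} also leaves open the recovery of the weights under non-integrable schedules exactly at the threshold $c=\gap(S)^2/16$.

\appendix
\section{Proof of the density lemma}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
(i) We use the logarithmic convexity method for backward uniqueness \cite{AN}. Let $\psi\in L^\infty$ annihilate the range of $\cS_{\tau,T}$, and put $w(t)=\cS_{\tau,t}^*\psi$ for $\tau<t\le T$. Then $w(T)=0$. The noise is nondegenerate and the drift has bounded derivatives of every positive order. The standard smoothing estimates (see \cite{EL}) thus give $w(t)\in C_b^\infty$, locally uniformly in $t\in(\tau,T]$.

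Write $D_t=\partial_t-\langle s,\nabla\rangle$ and $\mathcal L=\Delta+\langle s,\nabla\rangle$. The adjoint equation is $D_tw=\epsilon\mathcal Lw$, and $\mathcal L$ is symmetric in $L^2(u(t))$. We also have
\[
\frac d{dt}\int\phi\,u=\int(D_t\phi)\,u,\qquad D_t\nabla w=\nabla D_tw+(\nabla s)\nabla w .
\]
For $N=\int w^2u$ and $J=\int|\nabla w|^2u$, it follows that
\[
N'=-2\epsilon J,\qquad J'=-2\epsilon\int(\mathcal Lw)^2u+2\int\langle(\nabla s)\nabla w,\nabla w\rangle u .
\]
The Cauchy--Schwarz inequality gives $J^2\le N\int(\mathcal Lw)^2u$. Hence, wherever $N>0$,
\[
(J/N)'\le2\|\nabla s\|_{L^\infty(\R^d\times[\tau,T])}\,J/N .
\]
Suppose that $N(t_0)>0$ for some $t_0>\tau$. Then $(\log N)'=-2\epsilon J/N$ stays bounded after $t_0$ as long as $N>0$. This forces $N(T)>0$, a contradiction.

Therefore $\int\psi\,\cS_{\tau,t}f=0$ for all $t>\tau$ and $f\in C_c^\infty$. Applying \eqref{eq:duhamel} to the time-independent function $f$ shows that $\cS_{\tau,t}f\to f$ in $L^1$ as $t\downarrow\tau$. So $\psi=0$, and the Hahn--Banach theorem gives the claim.

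(ii) If $\psi\in L^\infty$ annihilates these translates, the real-analytic function $G_T*\psi$ vanishes on $E$, hence everywhere. The two-sided Laplace transform of $G_T\psi$ is then zero, so $\psi=0$.
\end{proof}

\end{document}
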